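# Optimal tolerance versus noisy learning in dense associative memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense associative memory with $N$ neurons interacting in $p$-plets, $p\ge4$ even, can be realized by a restricted Boltzmann machine with as many hidden neurons as there are random patterns, $K\asymp N^a$. Agliari and De Marzo found that Hebbian weights in this machine tolerate Gaussian noise of amplitude $N^{(p-1-a)/4}$ for $1<a<p-1$, which falls to order one at saturation. We keep the architecture, the noise and the mean square of the weights, and optimize over all learning rules that see the exact patterns. For $1<a<p-1$ we determine the sharp threshold for all patterns to be fixed points. It exceeds the Hebbian threshold by the factor $(1+2\sqrt{K/D})^{1/2}$, where $D=\binom N{p/2}$. Hence, beyond $K\asymp N^{p/2}$, the optimal exponent stops decreasing and stays at $(p-2)/8$. At saturation, $K\sim\alpha N^{p-1}$, binary weights still correct errors under noise $o(N^{(p-2)/8})$, provided that $\alpha$ and the error rate of the cues are small. Under noise of larger order, no learning rule and no decoder of the couplings can do so.

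## I. Introduction

An associative memory records patterns in its couplings and recovers them from imperfect cues. When $N$ neurons interact in $p$-plets rather than in pairs, the number of patterns that can be kept grows from order $N$ to order $N^{p-1}$ [2–4]. The couplings are themselves subject to errors, and the cost of this synaptic noise has been studied since the work of Sompolinsky [5].

For even $p$, the network can be obtained from a restricted Boltzmann machine (RBM) by integrating out Gaussian hidden neurons [6,7]. The noise may then act on the weights between the two layers. This was considered for $p=4$ in [7,8] and for all even $p$ by Agliari and De Marzo [1], who call it *noisy learning*. Their signal-to-noise analysis predicts a trade-off. At load $K\asymp N^a$, with $1<a<p-1$, the tolerated amplitude is $N^{(p-1-a)/4}$, so that a saturated network tolerates only noise of order one. Later studies treat noise on the couplings [9,10] or on the training examples [9,11] of Hebbian networks. We know of no improvement of the exponent of [1], and of no bound valid for all weights.

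Here we ask how much of the trade-off is forced by the machine and how much is due to Hebb's choice of weights. The optimization is in the spirit of Gardner [12], but the constraint falls on the RBM weights and not on the couplings. It is known that one network has many RBM representations [13], and that diagonal terms can be shifted freely in constructing them [14]. We show that this freedom changes the tolerance by a power of $N$.

Sec. II gives the definitions. In Sec. III we prove the following, for even $p\geq 4$, weights of mean square at most one, and rules that see the exact patterns.

*i.* For $1<a<p-1$, the stability of all patterns has a sharp optimal threshold, which we determine with its constant. Its exponent is
$$
b^*(a)=\max\Big\{\frac{p-1-a}{4},\ \frac{p-2}{8}\Big\}.
$$
So the exponent of [1] cannot be improved for $a\le p/2$, and is improved for every larger $a$.

*ii.* For $p/2<a\le p-1$, there are weights $\pm1$ for which the whole noiseless energy landscape survives noise $o(N^{(p-2)/8})$.

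*iii.* At $a=p-1$, these weights correct errors when the load constant and the cue noise are small. No rule, followed by any decoder of the couplings, can correct errors under noise of larger order than $N^{(p-2)/8}$.

Sec. IV contains our conclusions. The random matrix estimates are proved in the Appendix.

## II. Noise tolerance

Fix $p=2q\ge4$. The patterns $\xi^1,\dots,\xi^K$ are independent and uniform on $\{-1,1\}^N$, and
$$
K/N^a\to\alpha\in(0,\infty),\qquad 1<a\le p-1 .
$$
The letters $U,V$ denote $q$-subsets of $\{1,\dots,N\}$, of which there are $D=\binom Nq$. We put $\sigma_U=\prod_{i\in U}\sigma_i$ and $x^\mu=(\xi^\mu_U)_U\in\mathbb R^D$. The $K\times D$ matrix with rows $x^\mu$ is $X$.

The RBM has $K$ hidden neurons, each joined to every $q$-plet of visible ones. A **learning rule** is any map, possibly randomized, from the patterns to a $K\times D$ weight matrix $W$ with
$$
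\|W\|_F^2\le KD. \tag{1}
$$
Hebb's rule $W=X$ satisfies (1) with equality. Some such constraint is necessary, since otherwise the noise could be removed by rescaling $W$.

The noisy weights and the resulting couplings are
$$
\eta=W+\omega G,\qquad J=\eta^\top\eta ,
$$
where $G$ has i.i.d. standard Gaussian entries, independent of the patterns and of $W$. As in [1], self-interactions are excluded. Let $Z(\sigma)_{UV}=\sigma_U\sigma_V\mathbf 1\{U\cap V=\emptyset\}$ and $\langle A,B\rangle=\operatorname{Tr}A^\top B$. The Hamiltonian is
$$
H(\sigma)=-\frac{N}{\mathcal N}\,\langle J,Z(\sigma)\rangle,\qquad \mathcal N=D\binom{N-q}{q}. \tag{2}
$$
For $W=X$ this is the noisy-learning model of [1], up to normalization. There the weights carry ordered indices, and averaging over the orderings gives (2) with $\omega/\sqrt{q!}$ in place of $\omega$.

Let $P_i$ be the diagonal projection onto the sets containing $i$, so that $\sum_iP_i=q\mathbb 1$. For $k=(\mu,i)$ put
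$$
Z_\mu=Z(\xi^\mu),\qquad B_k=P_iZ_\mu=P_iZ_\mu(\mathbb 1-P_i).
$$
Up to a positive factor, the field $h_i$ derived from (2) satisfies $\xi_i^\mu h_i(\xi^\mu)=\langle J,B_k\rangle$. The network is **stable** if all these $KN$ numbers are positive. This says that every pattern is a strict fixed point of $\sigma_i\mapsto\operatorname{sign}h_i(\sigma)$.

We will use the quantities
$$
n=\|B_k\|_F^2=\binom{N-1}{q-1}\binom{N-q}{q}\sim\frac{qD^2}{N},\qquad \tau=\sqrt{2Kn\log(KN)},
$$
$$
\gamma=1+2\sqrt{K/D},\qquad L=\gamma D .
$$
"W.h.p." means with probability tending to one. Constants in $\lesssim$ and $O(\cdot)$ depend only on parameters fixed as $N\to\infty$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$.

## III. The $p$-neuron Hopfield model with optimal weights

Write
$$
X^\top X=K\mathbb 1+M,\qquad A=\sum_\mu Z_\mu .
$$
The idea is as follows. Constraint (1) bounds the trace of $W^\top W$. For Hebb's rule this trace lies entirely in $K\mathbb 1$, a self-interaction that (2) discards. When $K\gg D$, the useful part $M$ has norm only about $2\sqrt{KD}\ll K$. It can therefore be amplified by a factor of order $\sqrt{K/D}$ without changing the trace or losing positivity.

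### A. Signal and noise

With $\Omega=W^\top W$ we have
$$
\langle J,B_k\rangle=S_k+\omega R_k^{(1)}+\omega^2R_k^{(2)}, \tag{3}
$$
$$
S_k=\langle\Omega,B_k\rangle,\qquad R^{(1)}_k=\langle G,W(B_k+B_k^\top)\rangle,\qquad R_k^{(2)}=\langle G^\top G,B_k\rangle .
$$
Given the patterns and $W$, the term $R_k^{(1)}$ is a centered Gaussian. Since $B_k^2=0$, its variance is
$$
v_k^2=\operatorname{Tr}\Omega\,(B_kB_k^\top+B_k^\top B_k).
$$
By a union bound, w.h.p. $|R_k^{(1)}|\le v_k\log N$ for all $k$. The average signal is
$$
\frac1{KN}\sum_kS_k=\frac q{KN}\operatorname{Tr}(\Omega A). \tag{4}
$$

The next three lemmas are proved in the Appendix.

**Lemma 1 (spectrum).**

(a) W.h.p. $\|A-M\|=o(L)$ and $\|\sum_\mu Z_\mu^2\|\lesssim D(K+D)\log N$.

(b) W.h.p. $\lambda_{\max}(M)\le(1+o(1))L$ and $\|M\|\lesssim L$. If $a>q$, then w.h.p. $\|M\|\le(2+o(1))\sqrt{KD}$.

(c) Let $a\ge q$, $\rho=\lim\sqrt{D/K}$ and $\hat M=M/\sqrt{KD}$. For each $j$, the moment $D^{-1}\operatorname{Tr}\hat M^j$ converges in probability to $\int s^j\,d\mathsf P_\rho$. Here $\mathsf P_\rho$ is a probability measure on $[-2,2+\rho]$ whose support contains $2+\rho$ and on which $1+\rho s\ge0$.

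**Lemma 2 (equal signals).** Let $a<p-1$ and fix $j\ge0$. W.h.p., simultaneously for all $k$,
$$
\langle M^j,B_k\rangle=\frac q{KN}\operatorname{Tr}(M^jA)+o(nL^{j-1}),\qquad \langle M,B_k\rangle=(1+o(1))\,n .
$$

**Lemma 3 (quadratic noise).** Fix $c>0$. Let $\mathcal I$ be a set of at least $cKN$ pairs $k$, chosen from the patterns and $W$ but independently of $G$. Then w.h.p.
$$
\min_{k\in\mathcal I}R_k^{(2)}=-(1+o(1))\tau,\qquad \max_{k\in\mathcal I}R_k^{(2)}=(1+o(1))\tau .
$$

### B. The sharp threshold below saturation

Define
$$
\omega_H=\Big(\frac{n}{2K\log(KN)}\Big)^{1/4},\qquad \omega_*=\Big(1+2\sqrt{K/D}\Big)^{1/2}\omega_H ,
$$
so that $\omega_H^2\tau=n$ and $\omega_*^2\tau=\gamma n$. For $a\ge q$ and an integer $t\geq 0$, consider the rule
$$
W_t\propto X\,(2\mathbb 1+\hat M)^t,\qquad \|W_t\|_F^2=KD. \tag{5}
$$
Up to normalization, one step from $t$ to $t+1$ is
$$
W\mapsto\sum_\mu(Wx^\mu)\,x^{\mu\top}-(K-2\sqrt{KD})\,W .
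$$
This is an epoch of Hebbian plasticity between the two layers, with a decay term, as in Oja's rule [15].

**Theorem 1.** Let $1<a<p-1$ and $\varepsilon\in(0,1)$.

(i) With Hebb's rule, the network is w.h.p. stable if $\omega\le(1-\varepsilon)\omega_H$, and w.h.p. not stable if $\omega\ge(1+\varepsilon)\omega_H$.

(ii) If $\omega\le(1-\varepsilon)\omega_*$, some rule makes the network w.h.p. stable. One can take Hebb's rule for $a<q$, and rule (5) with a fixed large $t$ for $a\ge q$.

(iii) If $\omega\ge(1+\varepsilon)\omega_*$, then for every learning rule the network is w.h.p. not stable.

Part (i) confirms the exponent of [1], with a logarithmic correction of the kind familiar from [16]. For $a>q$ the optimal threshold is
$$
\omega_*\sim\Big(\frac{2N^{q-1}}{(q-1)!\,(a+1)\log N}\Big)^{1/4},
$$
so the load enters only through a constant factor.

*Proof.* We have $\omega_H^2\asymp N^{(p-1-a)/2}/\sqrt{\log N}$ and $D/K\asymp N^{q-a}$. Since $1<a<p-1$, the ratio $(1+D/K)/\omega_H^2$ is bounded by a negative power of $N$. Hence
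$$
\sqrt{n(K+D)}\,\log^2N=o(\omega_H\tau). \tag{6}
$$
Suppose that $\|\Omega\|\lesssim K+D$. Then $v_k^2\le2n\|\Omega\|$, and (6) gives w.h.p.
$$
\omega\max_k|R_k^{(1)}|=o(\omega\omega_H\tau)=o(\omega^2\tau+n). \tag{7}
$$

*(i)* For Hebb's rule, Lemma 1(b) gives $\|\Omega\|\lesssim K+D$. Since $B_k$ has zero diagonal, Lemma 2 gives $S_k=(1+o(1))n$ for all $k$. By (3), (7) and Lemma 3,
$$
\min_k\langle J,B_k\rangle=(1+o(1))\,n-(1+o(1))\,\omega^2\tau .
$$
Both claims follow.

*(ii)* If $a<q$, then $\gamma\to1$ and (i) applies. Let $a\ge q$. Rule (5) has
$$
\Omega=\frac{K\,F(\hat M)}{D^{-1}\operatorname{Tr}F(\hat M)},\qquad F(s)=\big(1+\sqrt{D/K}\,s\big)(2+s)^{2t}.
$$
By Lemma 1(c), the denominator converges to a positive constant. By Lemma 1(b), $\|\Omega\|\lesssim K$.

Apply Lemma 2 to each monomial of $F$, and then Lemma 1(a). Since $L\asymp\sqrt{KD}$ and $K/L\asymp\gamma$, we obtain, for all $k$,
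$$
S_k=\frac q{KN}\operatorname{Tr}(\Omega M)+o(\gamma n).
$$
By Lemma 1(c),
$$
\frac{\operatorname{Tr}(\Omega M)}{KD\sqrt{KD}}\to\theta_t=\frac{\int s\,(1+\rho s)(2+s)^{2t}\,d\mathsf P_\rho}{\int(1+\rho s)(2+s)^{2t}\,d\mathsf P_\rho}.
$$
The function $2+s$ is nonnegative and increasing on the support, so $\theta_t\to2+\rho$ as $t\to\infty$. Also $L/\sqrt{KD}\to2+\rho$ and $qDL/N\sim\gamma n$.

Thus, for a fixed large $t$, w.h.p. $S_k\ge(1-\varepsilon/2)\gamma n$ for all $k$. As $\omega^2\tau\le(1-\varepsilon)\gamma n$, stability follows from (3), (7) and Lemma 3.

*(iii)* Fix patterns for which Lemma 1(a,b) holds, and let $W$ be any matrix satisfying (1). Since $\Omega\succeq0$ and $\operatorname{Tr}\Omega\le KD$, identity (4) gives
$$
\frac1{KN}\sum_kS_k\le\frac{qD}{N}\,\lambda_{\max}(A)\le(1+o(1))\gamma n. \tag{8}
$$
Put $Q=\sum_\mu Z_\mu^2$. Then
$$
\sum_kB_k^\top B_k=qQ,\qquad \sum_kB_kB_k^\top=\sum_iP_iQP_i\preceq q\|Q\|\mathbb 1 .
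$$
Therefore
$$
\frac1{KN}\sum_kv_k^2\le\frac{2qD}{N}\|Q\|\lesssim n(K+D)\log N. \tag{9}
$$

Let $u_k=(S_k+\omega v_k\log N)/(\omega^2\tau)$. By (3), w.h.p.
$$
\frac{\langle J,B_k\rangle}{\omega^2\tau}\le u_k+\frac{R_k^{(2)}}{\tau}\qquad\text{for all }k .
$$
We have $\omega^2\tau\ge(1+\varepsilon)^2\gamma n$ and $\omega\ge\omega_H$. By (6), (8), (9) and the Cauchy–Schwarz inequality, the average of the $u_k$ is at most $1-2c$ for large $N$, where $c=c(\varepsilon)>0$.

There are two cases.

- Some $u_k\le-3$. This pair is w.h.p. unstable, because $\max_kR_k^{(2)}\le2\tau$.
- All $u_k>-3$. Let $\varphi$ be the fraction of pairs with $u_k\le1-c$. The average is at least $1-c-4\varphi$, so $\varphi\ge c/4$. This set of pairs does not depend on $G$. By Lemma 3, w.h.p. one of them has $R_k^{(2)}<-(1-c)\tau$, and it is unstable. ∎

### C. Binary weights

The gain does not need real weights, and it is not limited to fixed points. Let $H_0$ be the Hamiltonian (2) for $W=X$ and $\omega=0$.

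**Theorem 2.** Let $q<a\le p-1$ and $\kappa=\frac18\sqrt{K/D}$. There is a randomized learning rule with values in $\{-1,1\}^{K\times D}$ such that, for any $\omega\ge0$, w.h.p.
$$
\frac1N\max_\sigma\big|\kappa^{-1}H(\sigma)-H_0(\sigma)\big|\lesssim(1+\omega)^2N^{-(p-2)/4}.
$$

In particular, for $\omega=o(N^{(p-2)/8})$, the free energies per neuron of $\kappa^{-1}H$ and $H_0$ differ by $o(1)$ at every temperature, and all extensive energy barriers are preserved.

*Proof.* We invert the arcsine law, an idea due to Krivine [17]. Let $\theta=1/(8\sqrt{KD})$, and define
$$
\Sigma_{UU}=1,\qquad \Sigma_{UV}=\sin\big(\tfrac\pi2\theta M_{UV}\big)\quad(U\ne V).
$$
By Hoeffding's inequality, w.h.p. $|\theta M_{UV}|\le D^{-1/2}\log N$ for all $U,V$. The rows of $\Sigma-\mathbb 1-\frac\pi2\theta M$ then have absolute sums $O(D^{-1/2}\log^3N)$. By Lemma 1(b), $\|\frac\pi2\theta M\|\le\pi/8+o(1)$. So w.h.p.
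$$
\tfrac12\mathbb 1\preceq\Sigma\preceq\tfrac32\mathbb 1 .
$$
If these bounds fail, take $W=X$. Otherwise, draw the rows of $W$ independently as $w=\operatorname{sign}(u)$ with $u\sim\mathsf N(0,\Sigma)$.

Condition on the patterns. For $U\neq V$ we have $\mathbb E\,w_Uw_V=\frac2\pi\arcsin\Sigma_{UV}=\theta M_{UV}$. Hence $\mathbb EJ_{UV}=\kappa M_{UV}$, and $\mathbb EH=\kappa H_0$.

The vector $w$ is subgaussian. Indeed, write $u=u'+u''$ with $u''\sim\mathsf N(0,\frac12\mathbb 1)$ independent of $u'$, whose covariance is at most $\mathbb 1$. Given $u'$, the $w_U$ are independent signs with means $\operatorname{erf}(u'_U)$. The function $\operatorname{erf}$ is odd and $2/\sqrt\pi$-Lipschitz. Hoeffding's lemma and Gaussian concentration give
$$
\mathbb E\,e^{w\cdot z}\le e^{(1/2+2/\pi)\|z\|^2}\qquad(z\in\mathbb R^D).
$$
The rows $\eta_m$ of $\eta$ are thus i.i.d. with subgaussian norm $O(1+\omega)$.

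Inclusion–exclusion on $U\cap V$ gives
$$
Z(\sigma)=\sum_{|T|\le q}(-1)^{|T|}z_Tz_T^\top,\qquad (z_T)_U=\sigma_U\mathbf 1\{T\subseteq U\}, \tag{10}
$$
where $\sum_T\|z_T\|^2=2^qD$. By the triangle inequality, $\eta_m^\top Z(\sigma)\eta_m$ has subexponential norm $O((1+\omega)^2D)$.

Since $K\ge N$, Bernstein's inequality [18] shows that, except with probability $2e^{-N}$,
$$
|\langle J-\mathbb EJ,Z(\sigma)\rangle|\lesssim(1+\omega)^2D\sqrt{KN}.
$$
Take a union bound over the $2^N$ configurations and divide by $\kappa\mathcal N\asymp\sqrt{KD^3}$. The result is $(1+\omega)^2\sqrt{N/D}$, as claimed. ∎

### D. Saturation and arbitrary decoders

Let $a=p-1$. For each pattern, form a cue by flipping every bit independently with probability $\delta\in(0,1/2)$. A **decoder** is any map from the cues and the off-diagonal entries of $J$ to estimates of the patterns. Its **error rate** is the expected fraction of wrong bits. Returning the cues gives error rate $\delta$.

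**Theorem 3.** Let $K/N^{p-1}\to\alpha$.

(i) Let $\delta<\delta_0(p)$, $\alpha<\alpha_0(p,\delta)$ and $\omega=o(N^{(p-2)/8})$, where $\delta_0,\alpha_0>0$. With the rule of Theorem 2, minimizing $H$ within Hamming distance $2\delta N$ of each cue gives error rate at most $\delta/4+o(1)$.

(ii) For all $\alpha$ and $\delta$, if $\omega/N^{(p-2)/8}\to\infty$, then every learning rule and every decoder have error rate at least $\delta-o(1)$.

(iii) For Hebb's rule, the conclusion of (ii) holds as soon as $\omega\to\infty$.

*Proof of (i).* We control $H_0$ near a pattern, in the manner of Newman [3]. Let $m_\nu=\xi^\nu\cdot\sigma/N$. Then
$$
H_0(\sigma)=-N\sum_\nu e_\nu,\qquad e_\nu=\binom Np^{-1}\sum_{|T|=p}\xi^\nu_T\sigma_T .
$$
Comparing sampling with and without replacement gives $e_\nu=m_\nu^p+O(1/N)$. Moreover, $\binom Np e_\nu$ is the coefficient of $z^p$ in $(1-z^2)^{N(1-|m_\nu|)/2}(1\pm z)^{N|m_\nu|}$. Hence
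$$
|e_\nu|\le C_p\,(m_\nu^2+1/N)^q. \tag{11}
$$

Fix $\sigma$, and put $f_\nu=e_\nu\mathbf 1\{|m_\nu|\le9\delta\}$ and $\lambda=8N/\delta$. Because $q\ge2$, (11) gives $\lambda|f_\nu|\le(Nm_\nu^2+1)/4$ for $\delta<\delta_0(p)$ and large $N$. Since $\mathbb Ee_\nu=0$, the mean $\mathbb Ef_\nu$ is exponentially small. Since $\sqrt N\,m_\nu$ is subgaussian with variance proxy one,
$$
\mathbb E\,e^{\pm\lambda f_\nu}\le1+\lambda|\mathbb Ef_\nu|+\lambda^2\,\mathbb E\big[f_\nu^2e^{\lambda|f_\nu|}\big]\le1+C_p'\lambda^2N^{-p}.
$$
Therefore
$$
\mathbb P\Big(\Big|\sum_{\nu\ge2}f_\nu\Big|>\frac\delta4\Big)\le2\exp\big(-2N+64\,C_p'\,\delta^{-2}(\alpha+o(1))N\big).
$$
For small $\alpha$ this is at most $2e^{-N}$. So w.h.p. $|\sum_{\nu\ge2}f_\nu|\le\delta/4$ for all $\sigma$.

W.h.p. the search ball of the first cue contains $\xi^1$, and so lies within distance $4\delta N$ of $\xi^1$. Also, w.h.p. $|\xi^\nu\cdot\xi^1|\le\delta N$ for all $\nu\ge2$. On the ball we then have $f_\nu=e_\nu$ for $\nu\ge2$, and Theorem 2 gives
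$$
\Big|\frac{H(\sigma)}{\kappa N}+m_1^p\Big|\le\frac\delta4+o(1).
$$
Comparing the minimizer with $\xi^1$ yields $m_1^p\ge1-\delta/2-o(1)$. Since $m_1\ge1-8\delta>0$, we have $m_1\ge m_1^p$. The fraction $(1-m_1)/2$ of wrong bits is thus at most $\delta/4+o(1)$. The other patterns are the same by symmetry. ∎

For the other two parts we bound the information carried by $J^\circ=(J_{UV})_{U<V}$. We write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{ent}$ for differential entropy.

**Lemma 4.** Let $K>D$ and $\omega>0$. Let $\hat\Omega$ be a symmetric matrix that is a function of $W$, takes finitely many values, and satisfies $\mathbb E\|\Omega-\hat\Omega\|_F^2\le r^2$. Then
$$
I(W;J^\circ)\le\operatorname{Ent}(\hat\Omega)+\frac{r^2}{4K\omega^4}+\frac{D^2}{2\omega^2}+\frac{D^2}4\log\frac K{K-D}.
$$

*Proof.* We start from
$$
I(W;J^\circ)\le\operatorname{Ent}(\hat\Omega)+\operatorname{ent}(J^\circ\mid\hat\Omega)-\operatorname{ent}(J^\circ\mid W).
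$$
Let $d=\binom D2$, and let $W_U$ be the columns of $W$. Given $W$, the entry $J_{UV}$ has mean $\Omega_{UV}$ and variance $K\omega^4+\omega^2(\|W_U\|^2+\|W_V\|^2)$. By (1), the Gaussian maximum-entropy bound and concavity,
$$
\operatorname{ent}(J^\circ\mid\hat\Omega)\le\frac d2\log\Big(2\pi e\Big[K\omega^4+2K\omega^2+\frac{r^2}{2d}\Big]\Big).
$$

For the last term, number the columns of $\eta$ as $y_1,\dots,y_D$. Given $W$ and $y_1,\dots,y_{j-1}$, the vector $(y_l\cdot y_j)_{l<j}$ is Gaussian. Its covariance has determinant $\prod_{l<j}\omega^2\Delta_l^2$, where $\Delta_l$ is the distance from $y_l$ to the span of the earlier columns.

Given $W$ and those earlier columns, $\Delta_l^2/\omega^2$ is a noncentral $\chi^2$ variable with at least $K-D+2$ degrees of freedom. It stochastically dominates the central one, and $\mathbb E\log\chi^2_m\ge-\log\mathbb E[1/\chi_m^2]=\log(m-2)$. The chain rule, and the fact that conditioning reduces entropy, give
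$$
\operatorname{ent}(J^\circ\mid W)\ge\frac d2\log\big(2\pi e\,(K-D)\,\omega^4\big).
$$
Subtract, and use $\log(1+s)\le s$. ∎

*Proof of Theorem 3(ii) and (iii).* At saturation, $KN\asymp D^2$ and $K/D\asymp N^{q-1}\to\infty$.

For (ii), consider the set $\{\Omega\succeq0:\operatorname{Tr}\Omega\le KD\}$. Its Gaussian width is at most $2KD\sqrt D$, because a $D\times D$ standard Gaussian matrix has expected norm at most $2\sqrt D$. By Sudakov's inequality [18], the set has a Frobenius $r$-net of log-cardinality $O(K^2D^3/r^2)$. Let $\hat\Omega$ be the nearest point of the net, with $r^2=\omega^2(KD)^{3/2}$. Lemma 4 gives
$$
\frac{I(W;J^\circ)}{KN}\lesssim\frac{\sqrt{K/D}}{\omega^2}+\frac DK\to0 ,
$$
since $\sqrt{K/D}\asymp N^{(p-2)/4}$.

For (iii), take $\hat\Omega=K\mathbb 1$ and $r^2=\mathbb E\|M\|_F^2\le KD^2$. Lemma 4 again gives $I(W;J^\circ)=o(KN)$.

In both cases $I(\xi;J^\circ)=o(KN)$ by data processing. The cues and $J^\circ$ are independent given the patterns. With $\phi$ the binary entropy, Fano's inequality for each bit and concavity give
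$$
KN\,\phi(\text{error rate})\ge\operatorname{Ent}(\xi\mid\text{cues},J^\circ)\ge KN\phi(\delta)-I(\xi;J^\circ).
$$
So the error rate is at least $\delta-o(1)$. ∎

## IV. Conclusions

In the noisy-learning model, the loss of tolerance with increasing load is unavoidable for $1<a\le p/2$. Beyond that point it is due to Hebb's weights, and weights of the same size hold the exponent at $(p-2)/8$. For example, at $p=4$ and $K\sim\alpha N^3$ with small $\alpha$, the tolerance rises from order $1$ to order $N^{1/4}$, and no decoder of the couplings goes further.

The mechanism is specific to noise on the RBM weights. If the noise and a Euclidean constraint are placed directly on the $p$-neuron couplings, Hebb's rule already maximizes the average signal, by the Cauchy–Schwarz inequality.

Our constructions need the exact patterns during learning, so they do not address corrupted data. The sharp constant concerns fixed points and real weights, and Theorem 3(i) uses local energy minimization rather than the sign dynamics. We have not treated $a\le1$, or determined the optimal tolerance for arbitrary decoders below saturation.

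## Appendix: Random matrix estimates

Let $Y_\mu=x^\mu x^{\mu\top}-\mathbb 1$, so that $M=\sum_\mu Y_\mu$. We have $\mathbb EY_\mu=0$, $\|Y_\mu\|\le D$ and $\mathbb EY_\mu^2=(D-1)\mathbb 1$. The matrix Bernstein inequality [19] gives, for each fixed $j$,
$$
\mathbb E\|M\|^j\lesssim(L\log N)^j, \tag{12}
$$
and the same holds for any partial sum of the $Y_\mu$.

We also use hypercontractivity [20]. For a polynomial of bounded degree in independent signs, every fixed $L^j$ norm is at most a constant times the $L^2$ norm. Such a polynomial exceeds $N^c$ times its $L^2$ norm with probability smaller than any power of $N$, for each $c>0$.

### 1. A variance bound

Let $M_0$ be deterministic and symmetric with $\|M_0\|\le D$, and let $\tilde M$ be $M_0$ plus a partial sum of the $Y_\mu$. We claim that, for deterministic $\Gamma$ and fixed $j\ge1$,
$$
\operatorname{Var}\big(\langle\tilde M^j,\Gamma\rangle\big)^{1/2}\lesssim\|\Gamma\|_*\sqrt K\,(L\log N)^{j-1}. \tag{13}
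$$
By the singular value decomposition, it suffices to treat $u^\top\tilde M^jv$ for unit vectors $u,v$.

Isolate one pattern, writing $\tilde M=M'+yy^\top-\mathbb 1$. Then $\tilde M^j-M'^j$ is a sum of boundedly many words in the letters $M'$, $yy^\top$ and $-\mathbb 1$, each with some letter other than $M'$.

A word without $yy^\top$ has norm at most $(D+\|M'\|)^{j-1}$. A word with $r\ge1$ letters $yy^\top$ contributes
$$
\pm\,(u^\top M'^{\,l_0}y)\prod_{s=1}^{r-1}(y^\top M'^{\,l_s}y)\,(y^\top M'^{\,l_r}v),\qquad \sum_sl_s\le j-r .
$$
Each middle factor is at most $D\|M'\|^{l_s}$ in absolute value. Since $\mathbb Eyy^\top=\mathbb 1$, hypercontractivity bounds the $L^4$ norms of the outer factors, given $M'$, by $O(\|M'\|^{l_0})$ and $O(\|M'\|^{l_r})$.

By (12), $u^\top(\tilde M^j-M'^j)v$ therefore has $L^2$ norm $O((L\log N)^{j-1})$. The Efron–Stein inequality gives (13).

### 2. Proof of Lemma 1

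*(a)* We have $M-A=\sum_\mu O_\mu$, where $(O_\mu)_{UV}=\xi^\mu_U\xi^\mu_V\mathbf 1\{U\ne V,\ U\cap V\ne\emptyset\}$. Each row of $O_\mu$ has $d_0=O(D/N)$ nonzero entries. So $\mathbb EO_\mu=0$, $\|O_\mu\|\le d_0$ and $\mathbb EO_\mu^2=d_0\mathbb 1$. Matrix Bernstein gives w.h.p.
$$
\|M-A\|\lesssim\sqrt{Kd_0\log N}+d_0\log N=o(L).
$$
Next, $0\preceq Z_\mu^2\preceq D^2\mathbb 1$ and $\mathbb EZ_\mu^2\preceq D\mathbb 1$. The matrix Chernoff inequality [19] gives w.h.p. $\|\sum_\mu Z_\mu^2\|\lesssim KD+D^2\log N$.

*(b)* Kogan, Nandy and Huang [21, Theorem 1.2(2)] prove that, if $K/N^q$ has a positive finite limit, then almost surely
$$
\|X\|^2=(1+o(1))(\sqrt K+\sqrt D)^2 .
$$
For $a=q$ this gives $\lambda_{\max}(M)=(1+o(1))L$. For $a<q$, add independent rows to $X$ until it has $\lceil\varepsilon D\rceil$ of them, which can only increase $\|X\|$. Letting $\varepsilon\to0$ gives $\lambda_{\max}(M)\le\|X\|^2\le(1+o(1))D$. In both cases $M\succeq-K\mathbb 1$ and $K\lesssim L$.

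For $a>q$ we use the sharp matrix concentration theorem of Brailovskaya and van Handel [22, Sec. 2.3.2], in the following form. Let $M$ be a sum of independent centered symmetric $D\times D$ matrices of norm at most $R$. Put $\varsigma^2=\|\mathbb EM^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $M$. With probability at least $1-2De^{-s}$,
$$
\|M\|\le2\varsigma+C\big(\sqrt{v\varsigma}\,\log^{3/4}D+v\sqrt s+R^{1/3}\varsigma^{2/3}s^{2/3}+Rs\big).
$$
Here $\varsigma^2=K(D-1)$ and $R\le D$. Two off-diagonal entries $M_{UV}$ have covariance $K$ if they share the symmetric difference $U\triangle V$, and are otherwise uncorrelated. Each nonempty symmetric difference arises from $O(N^{q-1})$ pairs, so $v^2\lesssim KD/N$. Thus $v/\varsigma$ and $R/\varsigma$ are bounded by negative powers of $N$. Take $s=2\log D$.

*(c)* For $a=q$ this is the Marchenko–Pastur law for the random tensor model (see [23]). We give a short proof that also covers $a>q$. Let $\ell=\sqrt{KD}\asymp L$ and $\mathsf m_j=\mathbb E\operatorname{Tr}\hat M^j/D$. By (12), these moments are at most polylogarithmic in $N$. With $y=x^K$ and $M'=M-Y_K$,
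$$
\mathsf m_{j+1}=\frac{K}{D\ell^{j+1}}\,\mathbb E\operatorname{Tr}\big[(yy^\top-\mathbb 1)(M'+yy^\top-\mathbb 1)^j\big].
$$
Expand the power into words $w$. Words without $yy^\top$ contribute zero, since $\mathbb EY_K=0$.

A word containing $yy^\top$ has rank at most one, and $|\operatorname{Tr}w|\le D(D+\|M'\|)^{j-1}$. If it also contains $-\mathbb 1$, then $|y^\top wy|\le D^2(D+\|M'\|)^{j-2}$. By (12), both kinds of terms contribute $o(1)$.

What remains are the products $\prod_{s=0}^ry^\top M'^{\,l_s}y$, with $r\ge1$ and $\sum_s l_s=j-r$. The matrix $\mathbb EM'^{\,l}$ is a multiple of the identity, by invariance under sign flips and permutations of the neurons. Also $|\operatorname{Tr}M^l-\operatorname{Tr}M'^{\,l}|\lesssim D(D+\|M'\|)^{l-1}$, by the same expansion.

Apply (13) given $y$, and then hypercontractivity. This yields $y^\top M'^{\,l}y/(D\ell^l)=\mathsf m_l+O(N^{-c})$ in every fixed moment, for some $c>0$. Hence
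$$
\mathsf m_{j+1}=\sum_{r=1}^j(D/K)^{(r-1)/2}\sum_{l_0+\dots+l_r=j-r}\mathsf m_{l_0}\cdots\mathsf m_{l_r}+o(1).
$$

This is the moment recursion [24] for the law with free cumulants $0,1,\rho,\rho^2,\dots$. For $\rho=0$ it is the semicircle law on $[-2,2]$. For $\rho>0$ it is the law of $(\lambda-1)/\rho$, where $\lambda\ge0$ is Marchenko–Pastur with ratio $\rho^2$. Its support is $[\rho-2,\rho+2]$, together with the point $-1/\rho$ if $\rho>1$.

Convergence in probability follows from (13) with $\Gamma=\mathbb 1/D$. ∎

### 3. Proof of Lemma 2

For $j=0$ both $\langle\mathbb 1,B_k\rangle$ and $\operatorname{Tr}A$ vanish. Let $j\ge1$.

Multiply (10) by $P_i$ on the left and by $\mathbb 1-P_i$ on the right. Only the sets $T$ with $i\notin T$ and $|T|\le q-1$ survive. For these, $\|P_iz_T\|^2\le N^{q-|T|-1}$ and $\|z_T\|^2\le N^{q-|T|}$. Consequently
$$
\|B_k\|_*\le qN^{q-1/2}\lesssim\sqrt n .
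$$

Multiplying all patterns entrywise by one sign vector leaves $\langle M^j,B_k\rangle$ unchanged. Its conditional mean given $\xi^\mu$ is therefore a constant. By permutation symmetry, this constant does not depend on $k$. For $j=1$ it equals $n$.

Condition on $\xi^\mu$ and apply (13) with $M_0=Y_\mu$. The standard deviation of $\langle M^j,B_k\rangle$ is at most a constant times
$$
nL^{j-1}\sqrt{K/n}\,\log^{j-1}N .
$$
Here $K/n\asymp N^{a-p+1}$ is a negative power of $N$. By hypercontractivity and a union bound, w.h.p. all $KN$ quantities lie within $o(nL^{j-1})$ of their common mean. So does their average, which is $\frac q{KN}\operatorname{Tr}(M^jA)$. ∎

### 4. Proof of Lemma 3

We have $R_k^{(2)}=\sum_{m=1}^Kg_m^\top B_kg_m$, where the $g_m$ are the rows of $G$. Each summand is a centered Gaussian quadratic form of variance $n$. Its subexponential norm is thus $O(\sqrt n)$.

The covariance of the summands for $(\mu,i)$ and $(\nu,j)$ is
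$$
\sum\xi^\mu_{U\cup V}\,\xi^\nu_{U\cup V},
$$
summed over the unordered disjoint pairs $\{U,V\}$ with $i,j\in U\cup V$. For $i\ne j$ there are $O(n/N)$ terms. For $i=j$ and $\mu\ne\nu$, the sum is a polynomial in the patterns with $L^2$ norm $O(\sqrt n)$. Since $\sqrt n\gtrsim N^{3/2}$, w.h.p. all such sums are at most $n/N$ in absolute value. We fix patterns for which all correlations are $O(1/N)$.

We now use the central limit theorem of Chernozhukov, Chetverikov and Kato [25, Proposition 2.1]. Take $K$ i.i.d. centered vectors in $\mathbb R^d$ whose coordinates have unit variance and bounded subexponential norm. Uniformly over rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by $O((\log^7(dK)/K)^{1/6})$. For $d=|\mathcal I|\le KN$ this error tends to zero, uniformly in $\mathcal I$.

For the Gaussian vector, the maximum is $(1+o(1))\sqrt{2\log|\mathcal I|}$ in probability. The upper bound is a union bound. The lower bound follows from Slepian's comparison with equicorrelated variables of correlation $O(1/N)$. The minimum is symmetric, and $\log|\mathcal I|\sim\log(KN)$. ∎
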